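# Hessian-free generalized Newton methods of nearly optimal order for second order C-differentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact generalized Newton method has order $\rho$ at a uniformly convex minimizer where the gradient is C-differentiable with degree $\rho>1$. We ask what this order costs in $\mathbb R^n$, when one call returns either a function value and a gradient, or a Hessian-vector product. We prove that every deterministic method, with unlimited memory, needs $n\log_\rho\log(1/\varepsilon)-O(1)$ calls to reach accuracy $\varepsilon$ on some function of this kind. We give a globalized method that uses no second order information and needs $(n+1)\log_\rho\log(1/\varepsilon)+O(1)$ calls. If the optimal value is known, it meets the lower bound up to an additive constant. Its rate requires only a locally Lipschitz gradient, quadratic growth and an approximate Euler identity at an accumulation point. Under local strong convexity and semismoothness of degree $\rho$, we also show that one parallel batch of $O(n)$ random evaluations reproduces, with high probability, the error bound of a generalized Newton step, up to a factor depending only on $\rho$.

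*AMS classification:* 90C30; 65K05

*Keywords:* Generalized Newton method; Second order C-differentiable; Hessian-free method; Optimal order of convergence

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable but its gradient $g=\nabla f$ need not be differentiable. Norms are Euclidean, $B_\delta(x)$ is a closed ball, and $g_k=g(x_k)$. The point $x_*$ is always stationary, and $f_*=f(x_*)$.

The inexact Newton method [7] was extended to nonsmooth equations in [13], following the semismooth Newton method [18]. For problem (1) it uses a set $T(x)$ of substitutes for the Hessian and repeats two steps.

*Step 1.* Pick $V_k\in T(x_k)$ and find $s_k$ with

$$\|V_ks_k+g_k\|\le\eta_k\|g_k\|. \tag{2}$$

*Step 2.* Put $x_{k+1}=x_k+s_k$.

Pu and Zhang [16] analyzed this method with the following notion, which is based on Qi's C-differentiability [17].

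**Definition 1.1.** The function $f$ is *second order C-differentiable* at $x$ with operator $T$ if $T$ has nonempty compact values near $x$, is upper semicontinuous at $x$, and

$$\sup_{V\in T(x+d)}\|g(x+d)-g(x)-Vd\|=o(\|d\|).$$

It has *degree* $\rho>1$ if the left side is $O(\|d\|^\rho)$. It is *uniformly C2-convex* at $x$ if, in addition, the matrices in $T(x)$ are uniformly positive definite.

Their main rate theorem [16, Theorem 4.6, globalized in Theorem 5.3] assumes uniform C2-convexity and degree $\rho$ at $x_*$. It states that $\eta_k=O(\|g_k\|^{\rho-1})$ gives

$$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^\rho). \tag{3}$$

Later work has added other generalized Hessians, global rates and the reuse of Hessians [1, 2, 10], but it still relies on second order information. Superlinear secant and quasi-Newton methods at points of nondifferentiability are known in one variable and for equations with special structure [15, 20].

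Two other lines of work are close to ours. Jacobson and Oksman [9] observed that Euler's identity gives linear equations for the minimizer of a homogeneous function; see also [12] and the parallel variant [19]. Our algorithms use their equations. Charisopoulos and Davis [6] obtained order $\rho$ with $n$ subgradients per iteration for sharp functions that are semismooth of degree $\rho$. Applied to $\sqrt{f-f_*}$, their theorem already gives a local Hessian-free method for (1). It requires $f_*$, and its error constant is exponential in $n$. They raise both restrictions as open problems.

In this paper we obtain (3) without $T$ and without convexity, and we determine its cost to within one call per iteration. The results are as follows.

1. **Lower bound (Theorem 6.6).** No deterministic method using values, gradients and Hessian-vector products can guarantee an order above $\rho^{1/n}$ per call. This holds with unlimited memory, with $f_*$ known, and with condition number arbitrarily close to one. It covers matrix-free implementations of (2), as well as quasi-Newton and bundle methods.

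2. **Upper bound (Theorems 4.3 and 5.2).** The rate (3) is attained with $n+1$ evaluations of $(f,g)$ per iteration, without knowledge of $f_*$. The hypotheses at the limit are a Lipschitz gradient, quadratic growth and one scalar condition of degree $\rho$. If $f_*$ is known, $n$ evaluations suffice, so in that case the optimal order per call is exactly $\rho^{1/n}$.

3. **Dimension-free constants (Theorem 4.5).** Under local strong convexity and a semismoothness bound of degree $\rho$, one batch of $O(n)$ random evaluations gives, with high probability, the usual error bound of an exact generalized Newton step multiplied by $12\cdot2^\rho$.

The hypotheses in items 2 and 3 follow from those of [16] whenever $T$ is *compatible* with $f$ (Definition 2.2). This includes Clarke's generalized Hessian, and any operator with which $f$ is second order C-differentiable throughout a neighborhood of $x_*$. For our class of functions, item 2 removes the first restriction in [6], and item 3 removes both. We do not treat the general sharp functions of [6].

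Section 2 derives an approximate Euler identity, and Section 3 treats quadratic growth. Section 4 contains the local algorithms, and Section 5 the globalization. The lower bound is proved in Section 6.

## 2. Second order C-differentiable functions and Euler's identity

In this section we isolate the consequence of C-differentiability that our algorithms use.

**Definition 2.1.** Put

$$E(x)=g(x)^{\mathrm T}(x-x_*)-2(f(x)-f_*). \tag{4}$$

We say that $f$ satisfies the *Euler condition* at $x_*$ if $E(x)=o(\|x-x_*\|^2)$. The condition has *degree* $\rho$ if $E(x)=O(\|x-x_*\|^{1+\rho})$.

If $g$ is Lipschitz near $x_*$, its derivative $\nabla^2f$ exists and is symmetric almost everywhere there.

**Definition 2.2.** An operator $T$ is *compatible* with $f$ at $x_*$ if $g$ is Lipschitz near $x_*$ and, for almost every $x$ near $x_*$,

$$\nabla^2f(x)d\in\{Vd: V\in T(x)\}\qquad\text{for all }d\in\mathbb R^n .$$

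For Lipschitz $g$, the B-differential and Clarke's generalized Jacobian of $g$ contain $\nabla^2f(x)$ wherever it exists, so both are compatible.

**Proposition 2.3.** *If $f$ is second order C-differentiable with $T$ at every point near $x_*$, then $T$ is compatible.*

**Proof.** Under this hypothesis $g$ is locally Lipschitz [16, Proposition 2.4]. Let $g$ be differentiable at $x$, and take $t_j\downarrow0$ and $V_j\in T(x+t_jd)$. By Definition 1.1, $V_jd\to\nabla^2f(x)d$. By compactness and upper semicontinuity, a subsequence of $\{V_j\}$ converges to an element of $T(x)$. □

**Remark 1.** Without compatibility, Definition 1.1 at the single point $x_*$ says little about $f$. Let $f$ be any strongly convex function with Lipschitz gradient, and put $e=x-x_*$. The matrices

$$V(x)=I-\frac{ee^{\mathrm T}}{\|e\|^2}+\frac{g(x)g(x)^{\mathrm T}}{g(x)^{\mathrm T}e}$$

are bounded and uniformly positive definite, and $V(x)e=g(x)$. Such an operator has every degree because it encodes the solution. Our comparison with [16] is restricted to compatible operators.

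**Proposition 2.4.** *The Euler condition holds in each of the following cases.*

(a) *$f$ is second order C-differentiable at $x_*$ with a compatible operator.*

(b) *$g$ is Lipschitz near $x_*$ and directionally differentiable at $x_*$.*

*It has degree $\rho$ if the degree in* (a) *is $\rho$, or if $g(x_*+d)=g'(x_*;d)+O(\|d\|^\rho)$ in* (b).

**Proof.** (a) Let $\theta(t)$ be the supremum of $\|V(x-x_*)-g(x)\|$ over $x\in B_t(x_*)$ and $V\in T(x)$. Then $\theta(t)=o(t)$, or $O(t^\rho)$ in the case of degree $\rho$. The function $E$ is Lipschitz near $x_*$, and almost everywhere

$$\nabla E(x)=\nabla^2f(x)(x-x_*)-g(x). \tag{5}$$

By compatibility, $E$ has Lipschitz constant $\theta(t)$ on $B_t(x_*)$ for small $t$. Since $E(x_*)=0$, we have $|E|\le t\theta(t)$ on this ball.

(b) The Lipschitz property gives $g(x_*+d)=g'(x_*;d)+o(\|d\|)$. The directional derivative is positively homogeneous in $d$, so

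$$f(x_*+d)-f_*=\int_0^1 g(x_*+td)^{\mathrm T}d\,\mathrm dt=\tfrac12g'(x_*;d)^{\mathrm T}d+o(\|d\|^2).$$

Substitute both expansions in (4). The same computation gives the statement about the degree. □

## 3. Functions with quadratic growth

We next replace uniform C2-convexity by a growth condition.

**Definition 3.1.** The point $x_*$ is a *regular minimizer* (of degree $\rho$) if the Euler condition holds at $x_*$ (with degree $\rho$), and there are $\delta,\mu,L>0$ such that $g$ is $L$-Lipschitz on $B_\delta(x_*)$ and

$$f(x)-f_*\ge\mu\|x-x_*\|^2,\qquad x\in B_\delta(x_*). \tag{6}$$

We always take $\delta$ so small that $|E(x)|\le\mu\|x-x_*\|^2$ on this ball.

**Proposition 3.2.** *If $f$ is uniformly C2-convex at $x_*$ with a compatible operator (and degree $\rho$), then $f$ is strongly convex near $x_*$, and $x_*$ is a regular minimizer (of degree $\rho$).*

**Proof.** By upper semicontinuity, the matrices in $T(x)$ are uniformly positive definite for $x$ near $x_*$. By compatibility, so is $\nabla^2f(x)$ for almost every such $x$. Since $g$ is Lipschitz, this gives strong convexity, and hence (6). Proposition 2.4 gives the Euler condition. □

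The converse is false. Let

$$f(x)=\frac{x^2}2+\int_0^xt^2\sin(1/t)\,\mathrm dt .$$

By Proposition 2.4(b), the origin is a regular minimizer of degree 2. However, $f''$ vanishes at the points $1/(2\pi j)$. Moreover $f''(x)x-g(x)=-x\cos(1/x)+O(x^2)$, so no compatible operator satisfies Definition 1.1 at the origin.

**Proposition 3.3.** *Let $x_*$ be a regular minimizer, $x\in B_\delta(x_*)$ and $e=x-x_*$. Then*

$$\mu\|e\|\le\|g(x)\|\le L\|e\|. \tag{7}$$

*If $\|u\|=1$, $h>0$, $h\ge16L\|e\|/\mu$ and $y=x+hu\in B_\delta(x_*)$, then*

$$u^{\mathrm T}(g(y)-g(x))\ge\mu h/2. \tag{8}$$

**Proof.** By (4) and (6), $g(z)^{\mathrm T}(z-x_*)\ge\mu\|z-x_*\|^2$ on $B_\delta(x_*)$. This gives (7) and $\mu\le L$. Consequently $15h/16\le\|y-x_*\|\le17h/16$. Since $hu=(y-x_*)-e$,

$$\begin{aligned}hu^{\mathrm T}(g(y)-g(x))&\ge\mu\|y-x_*\|^2-L\|y-x_*\|\|e\|-Lh\|e\|\\&\ge\mu h^2\,\frac{225-17-16}{256}\ge\frac{\mu h^2}{2}.\qquad\square\end{aligned}$$

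## 4. Two algorithms and their convergence properties

An *evaluation* computes $f$ and $g$ at one point. Our first algorithm replaces the Newton equation by $n$ differences of Euler's identity.

**Algorithm 4.1.** Choose $x_0$, $\lambda>0$ and forcing terms $\eta_k\ge0$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $h=\lambda\|g_k\|$.

*Step 2.* For $i=1,\dots,n$, choose a unit vector $u_i$ orthogonal to $w_1,\dots,w_{i-1}$, and put

$$y_i=x_k+hu_i,\qquad w_i=\frac{g(y_i)-g_k}{h},\qquad q_i=u_i^{\mathrm T}g(y_i)-\frac{2(f(y_i)-f(x_k))}{h}.$$

*Step 3.* Let $W$ have rows $w_i^{\mathrm T}$, and let $q=(q_i)$. Find $s_k$ with

$$\|Ws_k-q\|\le\eta_k\|g_k\|. \tag{9}$$

*Step 4.* Put $x_{k+1}=x_k+s_k$, increase $k$ and return to Step 1.

An iteration costs $n+1$ evaluations. In the *known-value variant* we omit $y_1$ and put

$$u_1=w_1=g_k/\|g_k\|,\qquad q_1=-2(f(x_k)-f_*)/\|g_k\|.$$

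This variant costs $n$ evaluations per iteration. The results below apply to both versions. Write $e_k=x_k-x_*$ and

$$\omega(t)=\sup\{|E(x)|/\|x-x_*\|^2:\ 0<\|x-x_*\|\le t\}.$$

**Lemma 4.2.** *Let $x_*$ be a regular minimizer and let $\lambda,\nu>0$. There is a constant $K$ with the following property. Suppose that $x_k\ne x_*$ is close enough to $x_*$, that $h=\lambda\|g_k\|$, and that $u_i^{\mathrm T}w_i\ge\nu$ for all $i$. Then $W$ is nonsingular, and* (9) *implies*

$$\|e_k+s_k\|\le K\bigl(\eta_k+\omega(K\|e_k\|)\bigr)\|e_k\|. \tag{10}$$

**Proof.** Put $K_1=1+\lambda L$. All the points used lie within $K_1\|e_k\|$ of $x_*$, so we may assume that they lie in $B_\delta(x_*)$. The distance from $w_i$ to the span of the preceding rows is at least $u_i^{\mathrm T}w_i$. Hence $|\det W|\ge\nu^n$. Also $\|W\|\le\sqrt n\max\{1,L\}$, and therefore

$$\|W^{-1}\|\le(\sqrt n\max\{1,L\})^{n-1}\nu^{-n}. \tag{11}$$

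Substitution in (4) gives

$$q_i+w_i^{\mathrm T}e_k=\frac{E(y_i)-E(x_k)}h .$$

For the first row of the known-value variant, the right side is $E(x_k)/\|g_k\|$ instead. By (7), both denominators are at least a constant times $\|e_k\|$. Thus $\|q+We_k\|\le K_2\,\omega(K_1\|e_k\|)\|e_k\|$ for a constant $K_2$. Now apply (9) and (11) to

$$W(e_k+s_k)=(Ws_k-q)+(q+We_k).\qquad\square$$

**Theorem 4.3.** *Let $x_*$ be a regular minimizer and $\lambda\ge16L/\mu^2$. There is $\bar\eta>0$ such that, if $\eta_k\le\bar\eta$ and $x_0$ is close enough to $x_*$, then Algorithm 4.1 is well defined and either stops at $x_*$ or converges to it Q-linearly. The convergence is Q-superlinear if $\eta_k\to0$. If the minimizer has degree $\rho$ and $\eta_k=O(\|g_k\|^{\rho-1})$, then* (3) *holds.*

**Proof.** By (7), $h\ge16L\|e_k\|/\mu$. So (8) shows that Lemma 4.2 applies with $\nu=\min\{1,\mu/2\}$. Take $\bar\eta=1/(4K)$, and a ball about $x_*$ on which $K\omega(K\|x-x_*\|)\le1/4$. In this ball (10) gives $\|e_{k+1}\|\le\|e_k\|/2$, and convergence follows by induction. The remaining claims follow from (7) and (10), since $\omega(t)\to0$, and $\omega(t)=O(t^{\rho-1})$ in the case of degree $\rho$. □

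The points $y_i$ are chosen one after another, and the bound (11) deteriorates rapidly with $n$. For strongly convex functions, random sampling removes both drawbacks.

**Algorithm 4.4** (*one parallel step*). A point $x$, a radius $h>0$ and an integer $m$ are given.

*Step 1.* Draw independent standard Gaussian vectors $v_1,\dots,v_m$. Evaluate $f$ and $g$ at the points $y_i=x+hv_i$.

*Step 2.* Return $z$, where $(z,\varphi)\in\mathbb R^n\times\mathbb R$ solves the linear least squares problem

$$\min_{z,\varphi}\ \sum_{i=1}^m\bigl[g(y_i)^{\mathrm T}(y_i-z)-2(f(y_i)-\varphi)\bigr]^2. \tag{12}$$

The analysis follows the small-ball method of [11]. It uses two standard facts.

* If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F>\mathbb EF+\ell t)\le e^{-t^2/2}$ for $t>0$ [3].
* Suppose that a class of sets cuts at most $s(m)$ subsets out of any $m$ points. For $m$ independent samples from one distribution, the empirical frequencies of all the sets are within $1/4$ of their probabilities, except with probability at most $8s(m)e^{-m/512}$. For half-spaces of $\mathbb R^n$ and $m\ge n+1$, one has $s(m)\le(em/(n+1))^{n+1}$ [8, Chapters 12 and 13].

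**Theorem 4.5.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $g$ be Lipschitz on $B_\delta(x_*)$, and suppose that almost everywhere on this ball*

$$\nabla^2f(y)\succeq\mu I,\qquad\|\nabla^2f(y)(y-x_*)-g(y)\|\le M\|y-x_*\|^\rho, \tag{13}$$

*where $\mu>0$. Let $m\ge C_0n$, $\|x-x_*\|\le\delta/2$ and $0<h\le\|x-x_*\|/(2\sqrt m)$. Then, with probability at least $1-e^{-c_0m}$,*

$$\|z-x_*\|\le12\cdot2^\rho\,\frac M\mu\,\|x-x_*\|^\rho. \tag{14}$$

**Proof.** Put $r=2\|x-x_*\|$, $B=B_r(x_*)$ and $\ell=Mr^\rho$. Except with probability $me^{-m/2}$, we have $\|v_i\|\le2\sqrt m$ for all $i$, and then all $y_i$ lie in $B$.

By (5) and (13), $E$ is $\ell$-Lipschitz on $B$. Extend it from $B$ to an $\ell$-Lipschitz function $\tilde E$ on $\mathbb R^n$, and put $\xi_i=\tilde E(y_i)-\mathbb E\tilde E(y_i)$. The variance bound gives $\mathbb E\|\xi\|\le\ell h\sqrt m$. Moreover, $\|\xi\|$ is an $\ell h$-Lipschitz function of $(v_1,\dots,v_m)$. So, except with probability $e^{-m/2}$,

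$$\|\xi\|\le2\ell h\sqrt m. \tag{15}$$

For a unit vector $u$ and $a\in\mathbb R$, let

$$A_{u,a}=\{y\in B:\ |u^{\mathrm T}g(y)-a|<\mu h/4\}.$$

By strong convexity, each line parallel to $u$ meets $A_{u,a}$ in a set of diameter at most $h/2$. Conditioning on the component of $v_i$ orthogonal to $u$ gives

$$\mathbb P(y_i\in A_{u,a})\le\frac1{2\sqrt{2\pi}}<\frac15 .$$

Each $A_{u,a}$ is the preimage, under the restriction of $g$ to $B$, of an intersection of two half-spaces. Hence, except with probability $8(em/(n+1))^{2(n+1)}e^{-m/512}$, each of these sets contains at most $m/2$ sample points. If also all $y_i\in B$, then

$$\sum_{i=1}^m(g(y_i)^{\mathrm T}d-a)^2\ge\frac m2\Bigl(\frac{\mu h}4\Bigr)^2\|d\|^2\qquad\text{for all }d\in\mathbb R^n,\ a\in\mathbb R. \tag{16}$$

For suitable $C_0$ and $c_0$, the three exceptional probabilities add up to at most $e^{-c_0m}$.

Outside the exceptional events, the $i$th residual in (12) equals

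$$\xi_i-\bigl(g(y_i)^{\mathrm T}(z-x_*)-a\bigr),\qquad a=\mathbb E\tilde E(y_1)+2(\varphi-f_*).$$

At a least squares solution, the vector with entries $g(y_i)^{\mathrm T}(z-x_*)-a$ is therefore an orthogonal projection of $\xi$. Its norm is at most $\|\xi\|$. Now (15) and (16) give $\|z-x_*\|\le8\sqrt2\,\ell/\mu$, which implies (14). □

**Remark 2.** Condition (13) holds under the hypotheses of Proposition 3.2 with degree $\rho$. With the same constants, the usual bound for an exact Newton step is $(M/\mu)\|x-x_*\|^\rho$. The Lipschitz constant $L$ of $g$ does not occur in (14), and any positive $h\le\|g(x)\|/(2L\sqrt m)$ is admissible. If the right side of (14) is at most $\|x-x_*\|/2$, then $j$ successive steps all satisfy (14) with probability at least $1-je^{-c_0m}$.

## 5. A globally convergent method

We now safeguard Algorithm 4.1 by gradient steps and let it find $\lambda$ by itself.

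**Algorithm 5.1.** Choose $x_0$ and forcing terms $\eta_k\ge0$. Set $\lambda_0=1$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise perform Step 2 of Algorithm 4.1 with

$$h=h_k=\min\{\lambda_k\|g_k\|,\|g_k\|^{1/2}\}.$$

*Step 2.* If $\min_iu_i^{\mathrm T}w_i<1/\lambda_k$, put $\lambda_{k+1}=2\lambda_k$ and go to Step 4. Otherwise put $\lambda_{k+1}=\lambda_k$ and find $s_k$ satisfying (9).

*Step 3.* If $\|s_k\|\le\|g_k\|^{1/2}$ and $f(x_k+s_k)\le f(x_k)-\|g_k\|^3$, put $x_{k+1}=x_k+s_k$ and go to Step 5.

*Step 4.* Put $x_{k+1}=x_k-tg_k$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ such that $f(x_k-tg_k)\le f(x_k)-t\|g_k\|^2/2$.

*Step 5.* Increase $k$ and return to Step 1.

The matrix $W$ is nonsingular whenever (9) has to be solved, so the algorithm is well defined.

**Theorem 5.2.** *Let $f$ be continuously differentiable, and suppose that Algorithm 5.1 does not stop.*

(a) *Every accumulation point of $\{x_k\}$ is stationary.*

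(b) *If an accumulation point $x_*$ is a regular minimizer, then $x_k\to x_*$.*

(c) *If in addition $\eta_k\to0$, the convergence is Q-superlinear, and all but finitely many iterations use $n+1$ evaluations. The known-value variant, supplied with $f(x_*)$, uses $n$.*

(d) *If moreover the minimizer has degree $\rho$ and $\eta_k=O(\|g_k\|^{\rho-1})$, then* (3) *holds.*

**Proof.** (a) Let $\bar x$ be an accumulation point. By monotonicity, $f(x_k)\to f(\bar x)$. Suppose that $g(\bar x)\ne0$. By continuity of $g$, the step sizes in Step 4 are bounded away from zero near $\bar x$. Each iteration that starts near $\bar x$ then lowers $f$ by a fixed amount, whether it ends in Step 3 or in Step 4. This is impossible.

(b) Every step has length at most $\max\{\|g_k\|,\|g_k\|^{1/2}\}$. So there is $\delta'\in(0,\delta)$ such that $x_k\in B_{\delta'}(x_*)$ implies $x_{k+1}\in B_\delta(x_*)$. For large $k$ we have $f(x_{k+1})-f_*\le\mu\delta'^2$, and then (6) puts $x_{k+1}$ in $B_{\delta'}(x_*)$. Thus the sequence eventually stays in this ball, and (6) gives $x_k\to x_*$.

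(c), (d) Suppose that $\lambda_k\to\infty$. Then $h_k\to0$, and $h_k/\|e_k\|\to\infty$ by (7). For large $k$, (8) gives

$$\min_iu_i^{\mathrm T}w_i\ge\min\{1,\mu/2\}\ge1/\lambda_k ,$$

so the doubling stops, a contradiction. Hence $\lambda_k$ is eventually a constant $\lambda$. For large $k$ we then have $h_k=\lambda\|g_k\|$, and Lemma 4.2 applies with $\nu=1/\lambda$. It gives $\|e_k+s_k\|=o(\|e_k\|)$. Therefore $\|s_k\|=O(\|g_k\|)$ and, for large $k$,

$$f(x_k)-f(x_k+s_k)\ge\mu\|e_k\|^2-\tfrac L2\|e_k+s_k\|^2\ge\|g_k\|^3 .$$

So Step 3 accepts $s_k$, and the evaluation made there serves the next iteration. The rates follow from (10). □

## 6. The optimal order of convergence

In this section we show that neither memory nor Hessian-vector products can save more than one call per iteration of Algorithm 5.1. Fix $n\ge1$, $\rho>1$ and $0<\alpha\le1/2$.

**Definition 6.1.** The class $\mathcal F$ consists of the functions $f\in C^1(\mathbb R^n)$ that have minimum value $0$ at a point $x_*\in B_1(0)$, are $C^2$ away from $x_*$, and satisfy

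$$\|\nabla^2f(x)-I\|\le\alpha,\qquad\|\nabla^2f(x)(x-x_*)-g(x)\|\le\alpha\|x-x_*\|^\rho\qquad(x\ne x_*).$$

A *deterministic method* makes a sequence of calls, each of which is an arbitrary function of the preceding answers. The $k$th call is one of the following.

* An *evaluation* at a point $p_k$. It returns $f(p_k)$ and $g(p_k)$.
* A *product* at a previously evaluated point $p_k\neq x_*$ in a chosen direction $\xi$. It returns $\nabla^2f(p_k)\xi$.

A method that stops is regarded as repeating its last call.

Every $f\in\mathcal F$ is second order C-differentiable everywhere with Clarke's generalized Hessian, and is uniformly C2-convex with degree $\rho$ at $x_*$. So it satisfies the hypotheses of [16, Theorem 4.6].

We use a resisting oracle in the sense of [14]; see [5] for optimal orders in smooth scalar root finding. The oracle builds the convex conjugate of $f$. Adding a linear function to the conjugate moves the minimizer of $f$, and a homogeneous correction hides the move from all earlier calls.

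Below, $C$ denotes constants that depend only on $n$ and $\rho$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. For $\psi\in C^1(\mathbb R^n)\cap C^2(\mathbb R^n\setminus\{0\})$ with $\psi(0)=0$, put

$$[\psi]=\|\nabla\psi(0)\|+\sup_{y\ne0}\|\nabla^2\psi(y)\|+\sup_{y\ne0}\frac{\|\nabla^2\psi(y)y-\nabla\psi(y)+\nabla\psi(0)\|}{\|y\|^\rho}.$$

The functions with $[\psi]<\infty$ form a Banach space. Let $\mathcal B$ be the space of positively homogeneous functions of degree 2 that are smooth away from $0$. For $b\in\mathcal B$ we have

$$\nabla b(y)^{\mathrm T}y=2b(y),\qquad\nabla^2b(y)y=\nabla b(y),\qquad[b]=\sup_{y\neq0}\|\nabla^2b(y)\|.$$

Put $\alpha_0=\min\{1/4,(3/4)^{1+\rho}\alpha\}$. We call $H(y)=\frac12\|y\|^2+\psi(y)$ *admissible* if $[\psi]\le\alpha_0$.

**Lemma 6.2.** *If $H$ is admissible, its conjugate $f$ belongs to $\mathcal F$, with $x_*=\nabla H(0)$. For $y\ne0$ and $p=\nabla H(y)$,*

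$$f(p)=p^{\mathrm T}y-H(y),\qquad g(p)=y,\qquad\nabla^2f(p)=\nabla^2H(y)^{-1}. \tag{17}$$

**Proof.** We have

$$\|\nabla H(y)-\nabla H(y')-(y-y')\|\le\tfrac14\|y-y'\|. \tag{18}$$

So $H$ is strongly convex and $\nabla H$ is a bijection. Conjugacy and the inverse function theorem give (17), $x_*=\nabla H(0)\in B_1(0)$ and $f_*=-H(0)=0$. Also $\|\nabla^2f(p)-I\|\le4\alpha_0/3$. Finally,

$$g(p)-\nabla^2f(p)(p-x_*)=\nabla^2H(y)^{-1}\bigl(\nabla^2\psi(y)y-\nabla\psi(y)+\nabla\psi(0)\bigr).$$

The norm of this vector is at most $\frac43\alpha_0\|y\|^\rho$, and $\|y\|\le\frac43\|p-x_*\|$ by (18). □

**Lemma 6.3.** *Let $0<\Delta\le\|y\|$. Let a vector $\zeta$ and a symmetric matrix $A$ satisfy*

$$\|\zeta\|\le K\Delta,\qquad|\zeta^{\mathrm T}y|\le K\Delta^2,\qquad\|A\|\le K,\qquad Ay=0.$$

*There is $\beta\in\mathcal B$ with $[\beta]\le CK$ and $\nabla\beta(y)=\zeta$ that vanishes near every $z$ with $\|z\|=\|y\|$ and $\|z-y\|\ge\Delta$. If $\zeta=0$, then also $\nabla^2\beta(y)=A$.*

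**Proof.** Dividing $y$, $\Delta$ and $\zeta$ by $\|y\|$, we may assume that $\|y\|=1$. For $w\perp y$ put

$$\phi(w)=\chi(4\|w\|/\Delta)\bigl(\tfrac12\zeta^{\mathrm T}y+\zeta^{\mathrm T}w+\tfrac12w^{\mathrm T}Aw\bigr).$$

This function is supported in $\|w\|\le3\Delta/4$, and its derivatives of order $j\le2$ are bounded by $CK\Delta^{2-j}\le CK$. Define $\beta(ty+w)=t^2\phi(w/t)$ for $t>0$, and $\beta(ty+w)=0$ for $t\le0$.

The second derivatives of $\beta$ are combinations of $\phi$, $\nabla\phi$ and $\nabla^2\phi$ at $w/t$, with coefficients that are polynomials in $w/t$. Hence $[\beta]\le CK$. A unit vector in the support of $\beta$ makes an angle of at most $\arctan(3\Delta/4)<\Delta$ with $y$, which gives the vanishing property. Near $y$,

$$\beta(ty+w)=\tfrac12t^2\zeta^{\mathrm T}y+t\zeta^{\mathrm T}w+\tfrac12w^{\mathrm T}Aw,$$

which gives the derivatives at $y$. □

Let $N\subset S$ be finite subsets of $\mathbb R^n\setminus\{0\}$. Put $\sigma_v=1$ for $v\in N$, and $\sigma_v=0$ for $v\in S\setminus N$. We call $(S,N)$ *$\delta$-flexible* if for every $c\perp N$ there is $b\in\mathcal B$ with

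$$[b]\le\|c\|/\delta,\qquad\nabla b(v)=-\sigma_vc\quad(v\in S). \tag{19}$$

Such a function $b$ vanishes on $S$, since $2b(v)=-\sigma_vc^{\mathrm T}v=0$.

**Lemma 6.4.** *Let $(S,N)$ be $\delta$-flexible. Let $R>0$ satisfy $\|v\|\le R$ on $N$ and $\|v\|\ge4R$ on $S\setminus N$. Let subspaces $W_v$, $v\in S$, be given, with $\operatorname{dist}(v,W_v)\ge\delta$ for $v\in N$. Put*

$$Z=\{c:\ c\perp v\text{ and }c\perp W_v\text{ for all }v\in N\}. \tag{20}$$

*There is a linear map $c\mapsto b_c$ from $Z$ to $\mathcal B$, with $\nabla b_c(v)=-\sigma_vc$ on $S$, such that the functions*

$$\psi_c(y)=\chi(\|y\|/R)\,c^{\mathrm T}y+b_c(y)$$

*satisfy $[\psi_c]\le C(1+R^{-1}+R^{-\rho}+\delta^{-1})\|c\|$ and*

$$\psi_c(v)=0,\qquad\nabla\psi_c(v)=0,\qquad\nabla^2\psi_c(v)W_v=\{0\}\qquad(v\in S). \tag{21}$$

**Proof.** It suffices to construct $b_c$ for $c$ in an orthonormal basis of $Z$. Take $b$ from (19). We correct its Hessians on $S$.

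For $v\in N$, let $v'$ be the projection of $v$ on $W_v^\perp$. Both $v'$ and $c$ lie in $W_v^\perp$, and $\|v'\|\ge\delta$. A multiple of a reflection of $W_v^\perp$ maps $v'$ to $-c$. Extending it by zero gives a symmetric matrix $A_v$ with

$$A_vW_v=\{0\},\qquad A_vv=-c,\qquad\|A_v\|\le1/\delta .$$

For $v\in S\setminus N$ put $A_v=0$. In both cases $(A_v-\nabla^2b(v))v=0$.

If $v$ and $tv$ belong to $S$, with $t>0$ and $t\ne1$, then (19) gives $\sigma_{tv}=t\sigma_v$. So both points lie outside $N$. Thus $A_v$ depends only on the ray through $v$.

For each ray that meets $S$, apply Lemma 6.3 at a point $v\in S$ of that ray, with $\zeta=0$ and $A=A_v-\nabla^2b(v)$. Take the numbers $\Delta$ so small that the supports meet only at $0$. Adding these functions to $b$ gives $b_c$, with $[b_c]\le C/\delta$, unchanged values and gradients on $S$, and $\nabla^2b_c(v)=A_v$.

Near $v\in S$, the first term of $\psi_c$ equals $\sigma_vc^{\mathrm T}y$. This proves (21). That term has gradient $c$ at $0$, and its Hessian is bounded by $C/R$. Its numerator in the last part of $[\,\cdot\,]$ vanishes for $\|y\|\le2R$ and is bounded by $C$ elsewhere. The bound on $[\psi_c]$ follows. □

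**Lemma 6.5.** *Let $(S,N)$ be $\delta$-flexible, $0<d\le\delta$, $\sigma\in\{0,1\}$ and $y\notin S$. For $v\in S$ put $\lambda_v=\|y\|/\|v\|$ and $m_v=\sigma-\lambda_v\sigma_v$. Suppose that*

$$\|y\|\ge d,\qquad\|y-\lambda_vv\|\ge d|m_v|\quad(v\in S). \tag{22}$$

*Add $y$ to $S$, and also to $N$ if $\sigma=1$. Then the new pair is $(d/C)$-flexible.*

**Proof.** Let $c$ be a unit vector orthogonal to the new set $N$. Take $b$ from (19) for the old pair, so that $[b]\le1/d$. Put

$$\zeta=\sigma c+\nabla b(y),\qquad\Delta=\min\Bigl\{\|y\|,\ \min_{v\in S}\|y-\lambda_vv\|\Bigr\}.$$

We claim that

$$\|\zeta\|\le2\Delta/d,\qquad|\zeta^{\mathrm T}y|\le3\Delta^2/d. \tag{23}$$

If $\Delta=\|y\|$, this follows from $\|\zeta\|\le1+\|y\|/d$ and $\|y\|\ge d$.

Otherwise $\Delta=\|y-\lambda_vv\|$ for some $v\in S$, and $|m_v|\le\Delta/d$ by (22). Since $\nabla b(\lambda_vv)=-\lambda_v\sigma_vc$, we have $\|\zeta-m_vc\|\le\Delta/d$. This gives the first bound. Since $b(\lambda_vv)=0$, Taylor's formula gives

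$$|b(y)|\le\lambda_v\sigma_v\,|c^{\mathrm T}(y-\lambda_vv)|+\Delta^2/(2d).$$

The first term on the right vanishes if $\sigma_v=0$. It also vanishes if $\sigma_v=\sigma=1$, because then $c$ is orthogonal to $v$ and $y$. In the remaining case $\lambda_v=|m_v|$, and the term is at most $\Delta^2/d$. As $\zeta^{\mathrm T}y=2b(y)$, the second bound follows.

If $\Delta=0$, then $\zeta=0$, and $b$ already has the required gradients. Otherwise take $\beta$ from Lemma 6.3 with $A=0$ and $K=3/d$. It vanishes near every $\lambda_vv$, and hence near every old point $v$. So $b-\beta$ has the required gradients, and $[b-\beta]\le C/d$. □

**Theorem 6.6.** *There is a constant $C_*=C_*(n,\rho,\alpha)$ such that, for every deterministic method, some $f\in\mathcal F$ satisfies*

$$\|p_k-x_*\|\ge\exp(-C_*\rho^{k/n})\qquad\text{for all }k\ge1. \tag{24}$$

**Proof.** We maintain an admissible function $H$, starting from $\frac12\|y\|^2$, and answer the calls by (17). Let $S$ be the set of gradients returned so far. For $v\in S$, let $W_v$ be the span of the answers to the products made at the point $\nabla H(v)$. By (17), adding to $H$ a function that satisfies (21) changes no earlier answer, as long as the sum is admissible.

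*The invariants.* Divide the calls into blocks of $n$. A block begins with a number $r\in(0,1]$ such that $\|v\|\ge r$ on $S$. For the first block, $r=1$. Define $\Gamma_{n-1}=4$ and $\Gamma_i=4\Gamma_{i+1}^2$ for $0\le i<n-1$.

After $i\le n-1$ calls of a block, we shall have a set $N\subset S$ and numbers $a\ge r/\Gamma_0$ and $0<\delta\le r^\rho$ such that:

(i) $\|v\|\le a$ on $N$, and $\|v\|\ge\Gamma_ia$ on $S\setminus N$;

(ii) $\operatorname{dist}(v,W_v)\ge\delta$ on $N$, and the space $Z$ in (20) has dimension at least $n-i$;

(iii) $(S,N)$ is $\delta$-flexible.

For $i=0$ these hold with $N=\emptyset$, $a=r/\Gamma_0$ and $\delta=r^\rho$.

Let the next call be the $k$th overall. Put

$$d=\gamma k^{-3}\delta, \tag{25}$$

where $\gamma\in(0,1)$ is small and depends only on $n,\rho,\alpha$. Before answering, we replace $H$ by $H_c=H+\psi_c$. Here $\psi_c$ comes from Lemma 6.4, with $c\in Z$, $\|c\|\le9kd$ and $a\le R\le\Gamma_ia/4$. We take $R=a$ unless stated otherwise. Since $R\ge r/\Gamma_0$ and $\delta\le r^\rho\le r\le1$,

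$$[\psi_c]\le C\|c\|/\delta\le C\gamma k^{-2}. \tag{26}$$

For small $\gamma$ the sum of these bounds over all $k$ is at most $\alpha_0$. So every candidate $H_c$ is admissible. If the block continues after the call, the next value of $\delta$ is $\gamma d$.

A repeated evaluation is answered with $c=0$. So is a product that ends the block, and a product at a point whose gradient is not in $N$. These calls preserve the invariants. Three cases remain.

*Case 1: a product at $\nabla H(v)$ in the direction $\xi$, with $v\in N$ and $i\le n-2$.* Put $P=\nabla^2H(v)$ and $D=PW_v+\mathbb R\xi$. Since $\dim Z\ge2$, there is $c\in Z$ with $c\perp P^{-1}\xi$ and $\|c\|=6d$. Then $P^{-1}c\perp D$. The eigenvalues of $P$ lie in $[3/4,5/4]$, so

$$\operatorname{dist}(c,D)\ge\frac{c^{\mathrm T}P^{-1}c}{\|P^{-1}c\|}\ge\frac35\|c\|=\frac{18}5d.$$

Moreover, $\nabla^2H_c(v)v=Pv+\nabla b_c(v)=Pv-c$. Hence one of the functions $H$ and $H_c$ has a Hessian $P'$ at $v$ with $\operatorname{dist}(P'v,D)\ge9d/5$. We answer with that function.

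By (21), $P'W_v=PW_v$. So the new space $W_v$ is $P'^{-1}D$, and its distance from $v$ is at least $\frac45\cdot\frac95d\ge d$. The dimension of $Z$ falls by at most one. Thus the invariants persist.

*Case 2: an evaluation at a new point $p$, with $i=n-1$.* Let $y_c$ solve $\nabla H_c(y_c)=p$. Since $\nabla H_c(0)=\nabla H(0)+c$, (18) gives

$$\|p-\nabla H(0)-c\|\le\tfrac54\|y_c\|. \tag{27}$$

Therefore two vectors $c$ at distance at least $6d$ cannot both give $\|y_c\|<d$. As $\dim Z\ge1$, we can choose $c$ with $\|c\|\le6d$ and $\|y_c\|\ge d$.

*Case 3: an evaluation at a new point $p$, with $i\le n-2$.* Define $y_c$ as in Case 2. By (21), $y_c\notin S$. Put $\tau=2\Gamma_{i+1}a$ and

$$(\sigma,R)=\begin{cases}(1,\,2\tau)&\text{if }\|y_0\|\le\tau,\\(0,\,a)&\text{if }\|y_0\|>\tau.\end{cases}$$

The point $y_0$ does not depend on $R$, and both choices satisfy $a\le R\le\Gamma_ia/4$.

We have $\|c\|\le9\gamma\delta\le9\gamma\Gamma_0a$. So, for small $\gamma$, (18) and (26) give

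$$\|y_c-y_0\|\le\tfrac43\|\nabla\psi_c(y_0)\|\le\tfrac43\bigl(\|c\|+[\psi_c]\|y_0\|\bigr)\le\tfrac14(a+\|y_0\|).$$

It follows that, for every candidate $c$,

$$\|y_c\|\le R\ \text{ if }\sigma=1,\qquad\|y_c\|\ge\Gamma_{i+1}R\ \text{ if }\sigma=0. \tag{28}$$

Take orthonormal vectors $z_1,z_2\in Z$, and consider the $(k+1)^2$ candidates

$$c=6d(j_1z_1+j_2z_2),\qquad j_1,j_2\in\{0,\dots,k\}.$$

We show that $y=y_c$ satisfies (22) for one of them. By (27), at most one candidate has $\|y_c\|<d$.

Fix $v\in S$, and call a candidate *bad* if the second inequality in (22) fails for this $v$. One of $z_1,z_2$, say $z$, satisfies $|z^{\mathrm T}v|\le\|v\|/\sqrt2$. Suppose that $c$ and $c'$ are bad and that $c-c'=tz$. Let $\lambda,m$ and $\lambda',m'$ be their values of $\lambda_v,m_v$, labelled so that $|m|\ge|m'|$. Then $m\ne0$, and by (18) both $\nabla H_c(\lambda v)$ and $\nabla H_{c'}(\lambda'v)$ lie within $\frac54d|m|$ of $p$.

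By (28), the cutoff $\chi(\|\cdot\|/R)$ equals $\sigma$ near $\lambda v$. Hence

$$\nabla H_c(\lambda v)-\nabla H_{c'}(\lambda v)=(\sigma-\lambda\sigma_v)(c-c')=mtz.$$

Put $w=(\lambda'-\lambda)v$. Applying (18) to $H_{c'}$ at $\lambda'v$ and $\lambda v$, we obtain

$$\|mtz-w\|\le\tfrac52d|m|+\tfrac14\|w\|.$$

The lines spanned by $z$ and $v$ make an angle of at least $\pi/4$. So the left side is at least $\max\{|mt|,\|w\|\}/\sqrt2$. Consequently

$$\Bigl(\frac1{\sqrt2}-\frac14\Bigr)|t|\le\frac52d .$$

This gives $|t|<6d$, and so $c=c'$.

Thus each grid line parallel to $z$ contains at most one bad candidate, and $v$ excludes at most $k+1$ candidates. Since $|S|\le k-1$, at most $1+(k-1)(k+1)<(k+1)^2$ candidates are excluded in all. We answer with one of the others.

Add $y_c$ to $S$, with $W_{y_c}=\{0\}$, and add it to $N$ if $\sigma=1$. Replace $a$ by $R$. Invariant (i) follows from (28) and from $\Gamma_{i+1}R\le\Gamma_ia$, where $a$ is the old value. Invariant (ii) holds because $\|y_c\|\ge d$ and at most one constraint is added in (20). Invariant (iii) follows from Lemma 6.5 if $\gamma\le1/C$.

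*Passage to the next block.* The numbers $d$ decrease within a block and are less than $r$. Each new gradient has norm at least the value of $d$ at its call. So the last value of $d$ can serve as the next $r$. Let $r_j$ be this value after $j$ blocks, with $r_0=1$. By (25) and the update of $\delta$,

$$r_j\ge r_{j-1}^\rho\bigl(\gamma^2(jn)^{-3}\bigr)^n .$$

Hence

$$\log(1/r_j)\le\rho^j\sum_{l\ge1}\rho^{-l}\,n\log\bigl(\gamma^{-2}(l\,n)^3\bigr)=C_1\rho^j, \tag{29}$$

where $C_1$ depends only on $n,\rho,\alpha$.

*The limit.* By (26), the chosen perturbations are summable in the norm $[\,\cdot\,]$. Their sum defines an admissible function, whose conjugate $f$ lies in $\mathcal F$. Convergence in this norm implies pointwise convergence of values, gradients and Hessians away from $0$. So, by (21), every answer given is the correct answer for $f$.

The $k$th call belongs to block $j=\lceil k/n\rceil$. Therefore

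$$\|p_k-x_*\|\ge\tfrac34\|g(p_k)\|\ge\tfrac34r_j,$$

and (24) follows from (29). □

Let $\mathcal N(\varepsilon)$ be the number of calls that a method makes until it evaluates a point within $\varepsilon$ of $x_*$.

**Corollary 6.7.** *Every deterministic method satisfies, on some $f\in\mathcal F$,*

$$\mathcal N(\varepsilon)\ge n\log_\rho\log(1/\varepsilon)-O(1)\qquad(\varepsilon\to0).$$

*On every $f\in\mathcal F$ and from every starting point, Algorithm 5.1 with $\eta_k=O(\|g_k\|^{\rho-1})$ satisfies*

$$\mathcal N(\varepsilon)\le(n+1)\log_\rho\log(1/\varepsilon)+O(1).$$

*Its known-value variant satisfies the same bound with $n$ in place of $n+1$.*

**Proof.** The lower bound is a restatement of (24). A function in $\mathcal F$ has bounded level sets and a single stationary point, which is a regular minimizer of degree $\rho$. So either Algorithm 5.1 stops at $x_*$, or Theorem 5.2 applies. In the second case (3) gives $\log(1/\|e_k\|)\ge c\rho^k$ for some $c>0$ and all large $k$. The evaluations are counted in Theorem 5.2(c). □

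**Remark 3.** The lower bound is caused by nonsmoothness at $x_*$. If the Hessian is Lipschitz and positive definite, one can form it with $n$ products and reuse it for $m$ steps. This gives order $m+1$ for $n+m$ calls (see [4]). With $m=n\ge4$, the order per call is $(n+1)^{1/(2n)}>2^{1/n}$. By Theorem 6.6 with $\rho=2$, no deterministic method can guarantee such a gain on $\mathcal F$.

**Remark 4.** Two questions remain open. When $f_*$ is unknown, we have shown only that the optimal order per call lies between $\rho^{1/(n+1)}$ and $\rho^{1/n}$. Also, Theorem 6.6 does not cover randomized methods such as Algorithm 4.4.
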